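# Optimal Approximation Factors for Misspecified Offline Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the value function lies outside the function class, offline reinforcement learning incurs a loss that more data cannot remove. We determine the best ratio of this loss to the misspecification error for evaluating, selecting and optimizing policies. The function class is arbitrary, policies lie within per-state chi-square divergence $\chi$ of the logging policy, and misspecification is measured in the $L_p$ norm of the data distribution, $2\le p\le\infty$. Let $H=1/(1-\gamma)$ and $c=\log(1+\chi)/\log(1/\gamma)$. All three tasks have the critical exponent $p=1+c$: the optimal factor is finite above it, and infinite below it even under bounded concentrability. For $p\ge1+2c$, the factor has order $H\sqrt\chi$ for evaluation and selection. For optimization with only an approximate $Q^\star$, it has order $H\sqrt\chi+H^{2-1/(1+c)}\chi$, up to $\sqrt{\log H}$ when $1/2<c<2$. We also obtain exact constants in $L_2$, and an exact evaluation factor for every observed transition law and linear class.

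## 1 Introduction

Function classes used in reinforcement learning (RL) seldom contain the true value function. A useful guarantee bounds the learner's loss by a multiple of the distance from the value function to the class. This multiple is the *approximation factor*.

Amortila, Jiang and Szepesvári (2023) studied the best asymptotic factor for linear value function estimation in a Markov reward process. With aliased states and full support, their two norms behave very differently. The factor is $2/(1-\gamma)$ in $L_\infty$, but can be arbitrarily large in $L_2$. They left policy optimization open.

Actions bring in a quantity that their setting lacks: the distance between the policy that logged the data and the policies under consideration. Practical methods keep this distance small. The usual justification is coverage, which does not say what is gained when data are unlimited. We therefore ask: *how much does misspecification cost a learner that moves a given distance from the logging policy?*

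Table 1 gives the answer. It has three main consequences.

1. **There is a critical norm.** The contrast between $L_2$ and $L_\infty$ comes from a transition at $p=1+c$. Bounded concentrability does not restore a finite factor below it.
2. **Evaluation errors do not compound for $p\ge1+2c$.** The worst case is then a three-state problem in which a reward is delayed by one step. In $L_2$, this example is exactly extremal up to and including $\gamma(1+\chi)=1$. The factor then jumps to infinity.
3. **Control has a continuously varying horizon exponent.** For fixed $c$ and $H\to\infty$, its factor is $H^{\max\{1/2,\;c/(1+c)\}+o(1)}$. At $\chi=1$ it has order $H^2$, so no algorithm avoids the classical quadratic loss of approximate dynamic programming.

| Task | $p<1+c$ | $p\ge1+2c$ | $p=2$ and $c\le1$ |
|---|---|---|---|
| Evaluation | $\infty$ | $\approx H\sqrt\chi$ | $=H\sqrt{\gamma\chi}$ |
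| Selection | $\infty$ | $\approx H\sqrt\chi$ | $=2H\sqrt{\gamma\chi}$ |
| Control | $\infty$ | $\approx H\sqrt\chi+H^{2-\frac1{1+c}}\chi$ | finite if $c<1$ |

**Table 1.** Optimal factors $\alpha^\star$ for $p\in[2,\infty]$. All are finite when $p>1+c$. The sign $\approx$ hides absolute constants, except that the bounds for control differ by $O(\sqrt{\log H})$ when $1/2<c<2$.

## 2 Problem setup

**Markov decision processes.** An MDP $M$ has finite state and action spaces, an initial distribution $d_0$, and a joint kernel for the reward $r\in[-1,1]$ and the next state. We take $\gamma\in[1/2,1)$ and write $H=1/(1-\gamma)$. A policy $\pi$ has mean reward $r_\pi$, transition matrix $P_\pi$, value function $v^\pi$ and return $J(\pi)=\mathbb E_{d_0}v^\pi$. Its occupancy solves the flow equation
$$d^\pi=(1-\gamma)d_0+\gamma d^\pi P_\pi .$$

**Observation model.** States are seen through a map $x=\phi(s)\in\mathcal X$. A policy is *observable* if it depends only on $x$. Data are logged by a known observable policy $b$ that gives every action positive probability. Put $\mu=d^b$ and discard unreachable states. The learner receives the law $\mathbb D$ of $(x,a,r,x')$, where $s\sim\mu$ and $a\sim b$.

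We write $\|\cdot\|_p$ for the $L_p$ norm under $\mu$, or under $\mu\times b$ for functions of states and actions. Throughout, $p\in[2,\infty]$, $p'$ is its conjugate exponent, and $\rho=\pi/b$.

**Distance from the logging policy.** For $\chi\in(0,1]$, let $\mathcal B_\chi$ contain the policies with $\mathbb E_b[\rho^2\mid s]\le1+\chi$ at every state. With two uniformly logged actions, $\mathcal B_1$ contains all policies. Define $c$ by
$$1+\chi=\gamma^{-c},\qquad\text{so that}\qquad H\chi/2\le c\le H\chi. \tag{1}$$
Let $\mathsf Mf(s)=\max_{\pi\in\mathcal B_\chi}\langle\pi(s),f(s,\cdot)\rangle$. The optimal action-value function over $\mathcal B_\chi$ solves $Q^\star=r+\gamma P\mathsf MQ^\star$. Its greedy policy $\pi^\star$ may depend on the hidden state.

**Tasks.** The learner is given a class $\mathcal F$ of functions of $x$, or of $(x,a)$ for control.

- *Evaluation.* Given an observable $\pi\in\mathcal B_\chi$, output $\hat J$. The loss is $|\hat J-J(\pi)|$. The misspecification is $\varepsilon_p(\pi)=\inf_{f\in\mathcal F}\|f-v^\pi\|_p$.
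- *Selection.* Given a finite set $\mathcal U\subset\mathcal B_\chi$ of observable policies, output $\hat\pi\in\mathcal U$. The loss is $\max_{\mathcal U}J-J(\hat\pi)$. The misspecification is $\max_{\pi\in\mathcal U}\varepsilon_p(\pi)$.
- *Control.* Output an observable $\hat\pi\in\mathcal B_\chi$. The loss is $J(\pi^\star)-J(\hat\pi)$. The misspecification is $\inf_{f\in\mathcal F}\|f-Q^\star\|_p$.

**Optimal asymptotic approximation factors.** A possibly randomized learner has factor $\alpha$ if, on every instance, its expected loss is at most $\alpha$ times the misspecification. The infima over learners are $\alpha^\star_{\rm ev}$, $\alpha^\star_{\rm sel}$ and $\alpha^\star_{\rm ctl}$. They depend only on $(\gamma,\chi,p)$.

## 3 Background

The *Bayes model* $\bar M$ has state space $\mathcal X$ and kernel $\mathbb D(r,x'\mid x,a)$. Its initial distribution $\bar d_0$ is the law of the first observation. The data determine it, because $(1-\gamma)\bar d_0=\mathrm{Law}(x)-\gamma\,\mathrm{Law}(x')$. This identity also shows that logging with $b$ in $\bar M$ produces the same law $\mathbb D$.

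All our lower bounds use the following device of Amortila et al. (2023).

**Lemma 3.1.** *If $\bar M$ has zero misspecification, then a learner with a finite factor, run on $M$, almost surely returns an answer with zero loss in $\bar M$.*

*Proof.* The learner has the same input in both models, and its expected loss in $\bar M$ must vanish. ∎

We also need coarser models. For a partition $\mathcal C$ of $\mathcal X$, let $\Pi$ be conditional expectation under $\mu$ given the cell. The aggregated chain of $\pi$ has value function and return
$$\bar v=\Pi(r_\pi+\gamma P_\pi\bar v),\qquad J_{\mathcal C}(\pi)=\mathbb E_{d_0}\bar v .$$
Both can be computed from $\mathbb D$ by weighting with $\rho$. Let $\bar w$ be the occupancy of a cell in this chain divided by its $\mu$-mass. The finest partition gives the return $\bar J(\pi)$ of the Bayes model.

## 4 Approximation Ratios for Evaluation and Selection

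### 4.1 An exact formula for every transition law

Fix the law $\mathbb D_0$ of $(x,a,x')$. Define a random *arrival* $\omega$ as follows. With probability $\gamma$, it is a transition $(x,a,x')\sim\mathbb D_0$. Otherwise it is an initial observation $x'\sim\bar d_0$. For $w:\mathcal X\to\mathbb R$, set
$$A_w(\omega)=\begin{cases}w(x)\rho(x,a)&\text{for a transition,}\\1&\text{for an initial observation,}\end{cases}\qquad \delta_w=w(x')-A_w .$$
Thus $\delta_w$ is the temporal-difference error of $w$, viewed as an occupancy ratio. Its norms are taken under the law of $\omega$.

**Theorem 4.1.** *Fix $\mathbb D_0$, an observable policy $\pi$ and a linear space $\mathcal F$. Over all MDPs consistent with $\mathbb D_0$, the optimal evaluation factor equals*
$$H\min_w\big\{\|\delta_w\|_{p'}:\ \mathbb E[\delta_wf(x')]=0\ \text{ for all }f\in\mathcal F\big\}.$$
*For any minimizer $w$, the estimator $\hat J_w=H\,\mathbb E_{\mathbb D}[w(x)\rho\,r]$ attains it.*

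*Proof (sketch).* The error of $\hat J_w$ is $H$ times the inner product of $\delta_w$ and $v^\pi$. Hölder's inequality is tight when the hidden state remembers the last transition. Details are in Appendix A.1. ∎

The program involves only observed quantities, so the learner can compute its own optimal factor.

### 4.2 Above the critical exponent: errors do not compound

**Theorem 4.2.** *Let $\pi\in\mathcal B_\chi$ be observable and let $\mathcal C$ be any partition. Let $\epsilon_p$ be the $L_p$ distance from $v^\pi$ to the functions that are constant on cells. Then $|J_{\mathcal C}(\pi)-J(\pi)|$ is at most:*

- *(a) $H\sqrt{\gamma\chi}\,\epsilon_2$, if $c\le1$;*
- *(b) $5H\sqrt\chi\,\epsilon_p$, if $p\ge1+2c$;*
- *(c) $2H\epsilon_p/(1-\gamma^{1-(1+c)/p})$, if $1+c<p<\infty$;*
- *(d) $H\sqrt{2\gamma K(\pi)}\,\epsilon_\infty$, where $K(\pi)=\mathbb E_\mu[\bar w\,\mathrm{KL}(\pi(s)\,\|\,b(s))]$.*

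*Part (d) holds for every observable policy.*

*Proof (sketch).* Aggregation replaces the weight $A_{\bar w}$ by its conditional mean. This removes variance and entropy, and the amount removed controls the error. It cannot exceed the amount that one action adds. For general $p$ we use a similar balance for $p$-th powers of the error. Details are in Appendix A.2. ∎

For the finest partition, $\epsilon_p\le\varepsilon_p(\pi)$ whatever the class $\mathcal F$ is. Theorem 4.2 therefore bounds $\alpha^\star_{\rm ev}$. Maximizing $\bar J$ over $\mathcal U$ gives twice the same bounds for $\alpha^\star_{\rm sel}$. The next result matches parts (a) and (b).

**Theorem 4.3.** *We have $\alpha^\star_{\rm ev}\ge\gamma^{1-1/p}H\sqrt\chi$. Both $\alpha^\star_{\rm sel}$ and $\alpha^\star_{\rm ctl}$ are at least $2\gamma^{1-1/p}H\sqrt\chi$.*

*Proof (sketch).* The hidden state stores the previous action and pays for it one step late. Details are in Appendix A.3. ∎

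Part (d) gives a reason to regularize toward $b$ even with unlimited data. Suppose $\varepsilon_\infty(\pi)\le\varepsilon$ for all observable $\pi$, with $\varepsilon$ known. Then $\bar J(\pi)-H\varepsilon\sqrt{2\gamma K(\pi)}$ is a lower bound on $J(\pi)$. Its maximizer $\hat\pi$ satisfies
$$J(\pi)-J(\hat\pi)\le2H\varepsilon\sqrt{2\gamma K(\pi)}$$
for all observable $\pi$ at once. In particular, $J(\hat\pi)\ge J(b)$.

### 4.3 Below the critical exponent: no finite factor exists

**Theorem 4.4.** *If $p<1+c$, then $\alpha^\star_{\rm ev}=\alpha^\star_{\rm sel}=\alpha^\star_{\rm ctl}=\infty$. There is a finite $C=C(\gamma,\chi,p)$ such that this remains true on instances where every policy satisfies $d^\pi\le C\mu$.*

*Proof (sketch).* Aliasing joins many short, well-covered paths into one long path. An error at its end affects the return exponentially more than it affects the $L_p$ norm. Details are in Appendix A.4. ∎

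### 4.4 The optimal factors are attainable from finite samples

Estimating the Bayes model takes a number of samples that grows with $|\mathcal X|$. We can remove this dependence without changing the factor.

Let $\mathcal F$ be finite, with values in $[-H,H]$, and suppose $\bar d_0$ is known. Keep each logged transition with probability $\rho/\max\rho$. The retained transitions have $s\sim\mu$ and $a\sim\pi$.

Fix $\zeta\in(0,1]$. For $f,g\in\mathcal F$, partition $\mathcal X$ by rounding $(f(x),g(x))$ down to a grid of width $\zeta/(10H)$. Let $\hat J_{f,g}$ be the return of the empirical aggregated chain, with value zero in cells that have no data. Output
$$\hat J=\max_{f\in\mathcal F}\min_{g\in\mathcal F}\hat J_{f,g}.$$

**Theorem 4.5.** *Let $\alpha$ be the factor in Theorem 4.2(a) or (b), under the corresponding condition. Given $(H/\zeta)^{O(1+c)}\log(2|\mathcal F|/\delta)$ independent retained transitions, with probability at least $1-\delta$,*
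$$|\hat J-J(\pi)|\le\alpha\,\varepsilon_p(\pi)+\zeta .$$

The proof is in Appendix A.5, which also shows that the exponent must be at least $1+c$. Selection follows by a union bound over $\mathcal U$.

## 5 Approximation Ratios for Control

In control, only $Q^\star$ is assumed to be close to the class. The value function of the returned policy may be far from it, so Theorem 4.2 does not apply. Put
$$\Gamma=H\sqrt\chi+H^{2-\frac1{1+c}}\chi .$$

### 5.1 Planning in the Bayes model

**Theorem 5.1.** *The greedy optimal policy of the Bayes model over $\mathcal B_\chi$ has a finite factor whenever $p>1+c$. If $p\ge1+2c$, then for an absolute constant $C$ its factor is at most*
$$\begin{cases}C\,\Gamma&\text{if }c\le1/2\text{ or }c\ge2,\\ C\,\Gamma\sqrt{1+\log H}&\text{otherwise.}\end{cases}$$

*Proof (sketch).* The loss depends only on how the estimation error varies across actions. We show that this variation can be much smaller than the error itself, in both $L_2$ and $L_p$. We use the $L_2$ bound until the discount falls to $H^{-1/(1+c)}$, and the $L_p$ bound afterwards. Details are in Appendix B.1. ∎

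### 5.2 The horizon exponent is optimal

**Theorem 5.2.** *For every $p$, we have $\alpha^\star_{\rm ctl}\ge\frac1{32}H^{2-1/(1+c)}\chi$.*

*Proof (sketch).* Delayed rewards create a value error of order $H\sqrt\chi$, which reverses the preferred action at a state visited only once. That state is aliased with an absorbing state, where the mistake is repeated forever. The absorbing state must have mass $O(1/H)$ in the data, yet the learner's policy gives it mass of order $H^{-1/(1+c)}$. Details are in Appendix B.2. ∎

Together with Theorem 4.3, this gives $\alpha^\star_{\rm ctl}=\Omega(\Gamma)$ and completes Table 1. For $c\le1/2$, approximating the single function $Q^\star$ is thus as useful, up to a constant, as approximating the values of all candidate policies. For fixed $c>1$, it is worse by a power of the horizon.

## 6 Related works

**Optimal approximation factors.** The asymptotic criterion, the aliased observation model and the use of the Bayes model follow Amortila et al. (2023). Mou et al. (2020) study on-policy optimality. Both papers concern value functions without a choice of actions. Theorem 4.2(d) replaces the factor $2H$ of the former by $H\sqrt{2\gamma K(\pi)}$ for returns estimated from policy-generated data.

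**Error propagation in control.** The $O(H^2)$ loss for state aggregation is due to Tsitsiklis and Van Roy (1996). Van Roy (2006) showed that it is tight for that method, and that weighting by the invariant distribution of the returned policy saves a factor of $H$. An offline learner does not have that distribution. Munos (2007) gives $L_p$ bounds in terms of errors in Bellman backups, a different notion of misspecification. Xi and Xie (2026) settle horizon gaps in the statistical error under Bellman completeness. Trust-region bounds (Kakade and Langford, 2002; Schulman et al., 2015) control the error of a surrogate objective, and do not address optimal factors.

**Stability and coverage.** Our $L_p$ argument starts from the contraction proof of Tsitsiklis and Van Roy (1997). Recent oracle inequalities obtain stability from occupancy weights (van der Laan and Kallus, 2026a) or a coercivity assumption (van der Laan et al., 2026). These conditions are sufficient, while our threshold is two-sided. The proof of Theorem 4.2(d) is related to the KL contraction of occupancies used by van der Laan and Kallus (2026b). Theorem 4.4 adapts the idea of Foster et al. (2022) and Jia et al. (2024) that aggregation can destroy coverage.

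**Weighting estimators.** The constraint in Theorem 4.1 is the balance condition of Liu et al. (2018) and Uehara et al. (2020). The duality step is standard in optimal recovery (Donoho, 1994). What is new is the exact objective under aliasing. The pairwise partitions of Section 4.4 come from Xie and Jiang (2021).

## 7 Conclusion

The parameter $c\approx H\chi$ determines which norms can support a guarantee under misspecification, and how much harder control is than evaluation. The Bayes model attains every finite entry of Table 1.

Some gaps remain. The bounds for control differ by $\sqrt{\log H}$ when $1/2<c<2$. For $1+c<p<1+2c$ we prove finiteness but not the order, and we leave $p=1+c$ open. Evaluation and selection in $L_2$ are exceptions, since we solve them completely. Finally, our guarantee for control is only asymptotic.

## References

- Amortila, Jiang and Szepesvári (2023). The optimal approximation factors in misspecified off-policy value function estimation. *ICML*; arXiv:2307.13332.
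- Donoho (1994). Statistical estimation and optimal recovery. *Annals of Statistics*.
- Foster, Krishnamurthy, Simchi-Levi and Xu (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.
- Jia, Rakhlin, Sekhari and Wei (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*.
- Kakade and Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Liu, Li, Tang and Zhou (2018). Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*.
- Mou, Pananjady and Wainwright (2020). Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299.
- Munos (2007). Performance bounds in $L_p$-norm for approximate value iteration. *SIAM Journal on Control and Optimization*.
- Rio (2009). Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*.
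- Schulman, Levine, Abbeel, Jordan and Moritz (2015). Trust region policy optimization. *ICML*.
- Tsitsiklis and Van Roy (1996). Feature-based methods for large scale dynamic programming. *Machine Learning*.
- Tsitsiklis and Van Roy (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*.
- Uehara, Huang and Jiang (2020). Minimax weight and Q-function learning for off-policy evaluation. *ICML*.
- van der Laan and Kallus (2026a). Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.
- van der Laan and Kallus (2026b). Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.
- van der Laan, Syrgkanis and Kallus (2026). Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748.
- Van Roy (2006). Performance loss bounds for approximate value iteration with state aggregation. *Mathematics of Operations Research*.
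- Xi and Xie (2026). Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753.
- Xie and Jiang (2021). Batch value-function approximation with only realizability. *ICML*.

## A Proofs for Section 4

Write $\tau=\sqrt\chi$ and $p_0=\max\{2,1+2c\}$. Let $\pi\in\mathcal B_\chi$, $k\in[1,2]$ and $2\le p<\infty$. At each state, the inequalities of Jensen and Hölder give
$$\mathbb E_b\rho^k=\mathbb E_\pi\rho^{k-1}\le\gamma^{-c(k-1)},\qquad|\mathbb E_\pi g|^p\le\gamma^{-c}\,\mathbb E_b|g|^p. \tag{2}$$

In Appendices A.3, A.4 and B.2, the actions are $\pm1$ and $\mathcal F$ contains all functions of the observation (and of the action, for control). Lemma 3.1 therefore applies. The symbol $\bot$ denotes an absorbing state with zero reward. States have distinct observations unless we say otherwise.

### A.1 Proof of Theorem 4.1

*Upper bound.* Let $s'$ be the hidden state at the end of the arrival $\omega$. By the flow equation, $s'\sim\mu$. Substituting $r_\pi=v^\pi-\gamma P_\pi v^\pi$ into $\hat J_w$ gives
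$$\hat J_w-J(\pi)=H\,\mathbb E[\delta_w(\omega)\,v^\pi(s')]. \tag{3}$$
If $w$ is feasible, we may subtract any $f\in\mathcal F$ from $v^\pi$ and apply Hölder's inequality. The Bayes ratio $\bar w$ is feasible, because its flow equation says that $\mathbb E[\delta_{\bar w}\mid x']=0$.

*Lower bound.* Take as states the arrivals of positive probability, each observed through its last coordinate. Start from an initial arrival drawn from $\bar d_0$. From a state with observation $x$, action $a$ leads to $(x,a,x')$, with $x'\sim\mathbb D_0(\cdot\mid x,a)$. The occupancy of $b$ is then the law of $\omega$, so this MDP is consistent with $\mathbb D_0$.

View $\mathcal F$ as a space of functions of $\omega$, and let $U$ be the linear space $\{\delta_w-\delta_0\}$. The feasible errors form the affine space $\delta_{\bar w}+(U\cap\mathcal F^\perp)$. Let $m$ be its smallest $L_{p'}$ norm. By finite-dimensional duality, there is a function $g$ with
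$$\|g\|_p\le1,\qquad\mathbb E[g\,\delta_{\bar w}]=m,\qquad g\in(U\cap\mathcal F^\perp)^\perp=U^\perp+\mathcal F .$$
Write $g=v-f$ with $v\in U^\perp$ and $f\in\mathcal F$. Use the action-independent reward $r=v-\gamma P_\pi v$. Then $v^\pi=v$, and the misspecification is at most one.

For every $w$ we have $\mathbb E_\mu[wr]=\mathbb E[(\delta_w-\delta_0)v]=0$. The Bayes model therefore has zero mean rewards, and its value function is $0\in\mathcal F$. Lemma 3.1 forces the answer $0=\hat J_{\bar w}$. By (3), its error is $H\,\mathbb E[\delta_{\bar w}v]=Hm$. Rescaling brings the rewards into $[-1,1]$ and preserves the ratio. ∎

### A.2 Proof of Theorem 4.2

Write $A=A_{\bar w}$. The flow equation of the aggregated chain says that the conditional mean of $A$, given the cell of $x'$, is $\bar w(x')$. Also $\mathbb E\bar w=1$ and $J_{\mathcal C}=\hat J_{\bar w}$. By (3), the error is at most $H\|A-\bar w(x')\|_{p'}\,\epsilon_p$.

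*Part (a).* Since $\gamma(1+\chi)\le1$ and $\mathbb E\bar w^2\ge1$,
$$\|A-\bar w(x')\|_2^2=\mathbb EA^2-\mathbb E\bar w^2\le1-\gamma+\big(\gamma(1+\chi)-1\big)\mathbb E\bar w^2\le\gamma\chi .$$

*Part (d).* Both $A$ and $\bar w(x')$ are probability densities, and
$$\mathbb E\Big[A\log\frac{A}{\bar w(x')}\Big]=\gamma K(\pi)-(1-\gamma)\,\mathbb E[\bar w\log\bar w]\le\gamma K(\pi).$$
Pinsker's inequality gives $\|A-\bar w(x')\|_1\le\sqrt{2\gamma K(\pi)}$.

The remaining parts use an inequality of Rio (2009, Proposition 2.1). If $2\le p<\infty$ and $\mathbb E[Y\mid X]=0$, then
$$\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2. \tag{4}$$

**Lemma A.1.** *Let $\Pi$ be a conditional expectation and let $u=\Pi e$. Suppose that $1+c<p<\infty$, $\|e-u\|_p\le2\epsilon$ and $\|u\|_p^p\le\gamma^{p-1-c}\|e\|_p^p$. Then*
$$\|e\|_p\le2\epsilon/(1-\gamma^{1-(1+c)/p}).$$
*If $p=p_0$, then with $B=\epsilon\sqrt{8H(p-1)}$,*
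$$\|e\|_p\le B,\qquad\|e\|_p^p-\|u\|_p^p\le\frac{p}{4H}B^p .$$

*Proof.* The first claim follows from the triangle inequality. For $p=p_0$ we have $(p-1-c)/p\ge1/4$, so $\|u\|_p^2\le\sqrt\gamma\,\|e\|_p^2$. Using $1-\sqrt\gamma\ge1/(2H)$ and (4),
$$\frac{\|e\|_p^2}{2H}\le\|e\|_p^2-\|u\|_p^2\le4(p-1)\epsilon^2=\frac{B^2}{2H}.$$
Finally, convexity gives $\|e\|_p^p-\|u\|_p^p\le\frac p2\|e\|_p^{p-2}(\|e\|_p^2-\|u\|_p^2)$. ∎

*Parts (b) and (c).* Let $e=\bar v-v^\pi$. Then $u=\Pi e=\gamma\Pi P_\pi e$, and $e-u=\Pi v^\pi-v^\pi$ has norm at most $2\epsilon_p$. By (2) and the flow equation,
$$\|u\|_p^p\le\gamma^{p-c}\,\mathbb E_{\mu P_b}|e|^p=\gamma^{p-1-c}\Big(\|e\|_p^p-\tfrac1H\mathbb E_{d_0}|e|^p\Big). \tag{5}$$
So Lemma A.1 applies. The error equals $|\mathbb E_{d_0}e|$, and $d_0\le H\mu$, which proves (c).

For (b), the case $c\le1/2$ follows from (a), since $\epsilon_p$ increases with $p$. Otherwise it suffices to take $p=p_0=1+2c$. By (5) and Lemma A.1,
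$$\mathbb E_{d_0}|e|^p\le H(\|e\|_p^p-\|u\|_p^p)\le(p/4)B^p .$$
Now $(p/4)^{1/p}\le1.1$, and $B=4\sqrt{Hc}\,\epsilon_p\le4H\tau\epsilon_p$ by (1). ∎

### A.3 Proof of Theorem 4.3

Take states $y_0,y_1,y_{-1}$ with one common observation. Start at $y_0$ and let $b$ be uniform. In $y_j$, action $a$ leads to $y_a$ and pays $(j-\iota a)/2$, where $0<\iota<\gamma$. Thus $\mu(y_{\pm1})=\gamma/2$.

The observable policies in $\mathcal B_\chi$ are the policies $\pi_\theta$ with mean action $\theta\in[-\tau,\tau]$. Direct substitution gives
$$v^{\pi_\theta}(y_j)=\frac j2+\frac{H(\gamma-\iota)\theta}2,\qquad\bar J(\pi_\theta)=-\frac{H\iota\theta}2 .$$
Likewise, $Q^\star(y_j,a)$ is $j/2$ plus a function of $a$. In every task, the misspecification is therefore at most $\gamma^{1/p}/2$.

By Lemma 3.1, evaluating $\pi_\tau$ incurs error $H\gamma\tau/2$. In control, and in selection from $\{\pi_\tau,\pi_{-\tau}\}$, the learner must return $\pi_{-\tau}$. It loses $H(\gamma-\iota)\tau$. Let $\iota\to0$. ∎

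### A.4 Proof of Theorem 4.4

Put $\beta=1/(1+\chi)=\gamma^c$. Since $p<1+c$, we can fix an integer $m\ge1$ with $(\gamma\beta)^{m/p}\le\gamma^m/4$. For an integer $k\ge1$, define $h_j=\frac12(\gamma^m/2)^{k-j}$.

*Construction.* There are states $A_0,\dots,A_k$ and $B_1,\dots,B_k$, and each pair $A_j,B_j$ shares an observation. Set $b(+1)=\beta$ everywhere.

- For $j<k$, action $+1$ follows a path of $m$ steps from $A_j$ to $B_{j+1}$. From $A_k$ and from every $B_j$, it leads to $\bot$.
- For $j\ge1$, action $+1$ pays $-h_j$ at $A_j$ and $h_j$ at $B_j$. Elsewhere it pays zero.
- Outside $\bot$, action $-1$ leads to $\bot$. It pays $h_0$ at $A_0$ and $-1$ elsewhere.
- The initial distribution is $d_0(A_j)=(\gamma\beta)^{jm}/Z$, where the normalizer satisfies $1\le Z\le2$.

*Coverage.* Each state other than $\bot$ is reached by a unique path of length at most $m$. Also $\mu(\bot)\ge\gamma^{m+1}\ge\beta^{m+1}$, because $c>1$. Hence every policy has $d^\pi\le\beta^{-(m+1)}\mu$, and this constant does not depend on $k$.

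*Misspecification.* Let $\pi_+\in\mathcal B_\chi$ always play $+1$. Its value is $h_j$ at $B_j$. For $1\le j<k$, its value at $A_j$ is $-h_j+\gamma^mh_{j+1}=h_j$. Its values at $A_0$ and $A_k$ are $2h_0$ and $-1/2$. Comparison with the rewards of action $-1$ shows that $\pi_+$ is optimal.

Let $\pi'$ play $b$ at $A_0$ and $+1$ elsewhere. The functions $v^{\pi_+}$, $v^{\pi'}$ and $Q^\star$ each agree with a member of $\mathcal F$ except at $A_k$, where the difference is at most one. Their misspecification is at most
$$\mu(A_k)^{1/p}\le(\gamma^m/4)^k=2^{1-k}h_0 .$$

*Loss.* We have $\mu(A_j)=\mu(B_j)$, so action $+1$ has mean reward zero throughout the Bayes model. By Lemma 3.1, the learner evaluates $\pi_+$ as zero. Its true return is at least $(2h_0-\frac12(\gamma\beta)^{km})/Z\ge h_0/2$.

In the Bayes model, action $-1$ is strictly better at $A_0$. In control, and in selection from $\{\pi_+,\pi'\}$, the learner must therefore play it there with probability at least $1-\beta$. This loses at least $(1-\beta)h_0/2$. All three ratios diverge as $k\to\infty$. ∎

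### A.5 Proof of Theorem 4.5

Each partition has at most $N=(20H^2/\zeta+2)^2$ cells. Fix one partition $\mathcal C$, with aggregated Bellman operator $\bar T$. Let $\hat v\in[-H,H]^{\mathcal C}$ be the empirical value function and put $D=\hat v-\bar T\hat v$. Then $|D|\le2H$ and
$$\hat J_{f,g}-J_{\mathcal C}=H\,\mathbb E_\mu[\bar wD].$$

For each cell $G$, with empirical mass $\hat\mu(G)$,
$$\hat\mu(G)D(G)=\frac1n\sum_{i=1}^n\mathbf 1\{x_i\in G\}\big(r_i+\gamma\hat v(x_i')-\bar T\hat v(G)\big).$$
The right side is affine in $\hat v$, so it suffices to bound it at the vertices of the cube. At a fixed vertex, the summands are centered and bounded by $2H$.

By Hoeffding's inequality, the right side is at most $2H\eta$ in absolute value, and $|\hat\mu(G)-\mu(G)|\le\eta$. These bounds hold for all cells of all partitions, except with probability $4|\mathcal F|^2N2^Ne^{-n\eta^2/2}$. They imply $\mu(G)|D(G)|\le4H\eta$, and hence
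$$\|D\|_{p_0}\le2H(2N\eta)^{1/p_0}.$$

Let $k$ be conjugate to $p_0$, so that $c(k-1)\le1/2$. Jensen's inequality and (2) give
$$\mathbb E\bar w^k\le\mathbb EA_{\bar w}^k\le1-\gamma+\sqrt\gamma\,\mathbb E\bar w^k .$$
Thus $\|\bar w\|_k\le2$. Choosing $\eta=(\zeta/(8H^2))^{p_0}/(2N)$ yields $|\hat J_{f,g}-J_{\mathcal C}|\le\zeta/2$ for all pairs, at the stated sample size.

Let $f^\circ$ be the best approximation in $\mathcal F$. If a pair contains $f^\circ$, its partition has $\epsilon_p\le\varepsilon_p(\pi)+\zeta/(10H)$. Since $\alpha\le5H$, its estimate is within $\alpha\varepsilon_p(\pi)+\zeta$ of $J(\pi)$. The theorem follows from
$$\min_g\hat J_{f^\circ,g}\le\hat J\le\max_f\hat J_{f,f^\circ}.\qquad∎$$

*Necessity of the exponent.* Take a path of length $m$ ending in an absorbing state with unknown reward $\pm1$. The policy $b$ advances with probability $\gamma^c$ and otherwise moves to $\bot$, while $\pi$ always advances. Two functions realize the two instances. Their returns are $\pm H\gamma^m$, and their data differ only on an event of probability $\gamma^{(1+c)m}$. The largest $m$ with $H\gamma^m>\zeta$ shows that $\Omega((H/\zeta)^{1+c})$ samples are needed for $\delta=1/3$.

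## B Proofs for Section 5

For $\hat\pi\in\mathcal B_\chi$, the performance difference identity reads
$$J(\pi^\star)-J(\hat\pi)=H\,\mathbb E_{s\sim d^{\hat\pi}}\langle\pi^\star(s)-\hat\pi(s),Q^\star(s,\cdot)\rangle, \tag{6}$$
and its integrand is nonnegative.

### B.1 Proof of Theorem 5.1

Let $\epsilon$ be the misspecification. We may assume $p<\infty$, since lowering $p$ does not increase $\epsilon$. Now let $\Pi$ be conditional expectation given $(x,a)$. The Bayes solution satisfies $\bar Q=\Pi(r+\gamma P\mathsf M\bar Q)$, and $\hat\pi$ is greedy for it. Define
$$e=\bar Q-Q^\star,\qquad\bar e=\mathsf M\bar Q-\mathsf MQ^\star,\qquad u=\Pi e=\gamma\Pi P\bar e .$$
Let $m(s)$ and $z(s)$ be the mean and standard deviation of $e(s,\cdot)$ under $b$.

*Step 1: reduction to $z$.* We have $\langle\hat\pi-\pi^\star,\bar Q\rangle\ge0$. By (6) and the Cauchy–Schwarz inequality, the loss is at most $2H\tau\,\mathbb E_{d^{\hat\pi}}z$.

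Draw a trajectory under $b$, and an independent time $t$ with $\Pr(t=j)=(1-\gamma)\gamma^j$. Let $L$ be the product of the first $t$ ratios $\hat\pi/b$. Then $s_t\sim\mu$, and (2) gives
$$\mathbb E_{d^{\hat\pi}}z=\mathbb E[Lz(s_t)],\qquad\mathbb E[L^k\mid t]\le\gamma^{-c(k-1)t}\quad(1\le k\le2). \tag{7}$$

*Step 2: finiteness.* Since $\gamma\mu P_b\le\mu$, we have $\|u\|_k^k\le\gamma^{k-1}\|\bar e\|_k^k$ for all $k\ge1$. Also $|\bar e|\le\max_{\pi\in\mathcal B_\chi}|\mathbb E_\pi e|$. By (2), it follows that $\|u\|_p^p\le\gamma^{p-1-c}\|e\|_p^p$. As $e-u=\Pi Q^\star-Q^\star$, Lemma A.1 applies and bounds $\|z\|_p\le\|e\|_p$ by a multiple of $\epsilon$.

Put $\kappa=1-c/(p-1)>0$. By (7), $\mathbb EL^{p'}\le(1-\gamma)/(1-\gamma^\kappa)$. Hölder's inequality now shows that the factor is finite.

*Step 3: two bounds on $z$.* From here on take $p=p_0$. Then $\kappa\ge1/2$, and Lemma A.1 gives $\|e\|_p\le B\le4\sqrt{H(1+c)}\,\epsilon$. At each state,
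$$\bar e^2\le(|m|+\tau z)^2\le(1+2\chi)(m^2+z^2/2),$$
and so
$$\frac{\bar e^2}{1+2\chi}+\frac{z^2}2\le\mathbb E_be^2 .$$
Raise this to the power $k/2\ge1$, using superadditivity on the left and Jensen's inequality on the right, and integrate. Since $\|u\|_k\le\min\{\|\bar e\|_k,\|e\|_k\}$ and $(1+2\chi)^{-k/2}\ge1-k\chi$, we obtain
$$\big(\|z\|_k/\sqrt2\big)^k\le\|e\|_k^k-\|u\|_k^k+k\chi\|e\|_k^k. \tag{8}$$

For $k=2$, orthogonality bounds the right side by $\epsilon^2+2\chi B^2$. For $k=p$, Lemma A.1 and (1) bound it by $p(\frac14+2c)B^p/H\le p^2B^p/H$. Using (1) again and $\sqrt2\,p^{2/p}\le3$,
$$\|z\|_2\le12(1+c)\,\epsilon,\qquad\|z\|_p\le12\sqrt{1+c}\;H^{\frac12-\frac1p}\epsilon. \tag{9}$$

*Step 4: splitting time.* Define the real number $T$ by $\gamma^T=H^{-1/(1+c)}$, and put $R=H^{\frac12-\frac1{1+c}}$.

For late times, (7) gives $\mathbb E[L^{p'};\,t\ge T]\le2\gamma^{\kappa T}$. Since $\kappa/p'=1-(1+c)/p$, Hölder's inequality and (9) yield
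$$\mathbb E[Lz(s_t);\,t\ge T]\le2H^{\frac1p-\frac1{1+c}}\|z\|_p\le24\sqrt{1+c}\,R\,\epsilon .$$

For early times, set $\Lambda=\gamma^{1-c}\le2$ and $W=H^{-1}\sum_{0\le j<T}\Lambda^j$. Note that $\Lambda^T=R^2$. By (7) and (9),
$$\mathbb E[Lz(s_t);\,t<T]\le12(1+c)\sqrt W\,\epsilon .$$
There are three cases.

- If $c\le1/2$, then $W\le2$.
- If $c\ge2$, then $\Lambda-1\ge(c-1)/H$, so $W\le2R^2/(c-1)\le6R^2/(1+c)$.
- Otherwise, $T\le H\log H$ gives $W\le(1+\log H)\max\{1,R^2\}$.

The loss is therefore $O\big(H\tau\sqrt{1+c}\,\max\{1,R\}\,\epsilon\big)$, with an extra factor $\sqrt{1+\log H}$ in the last case. If $c\le1$, then $R\le1$ and this expression is $O(H\sqrt\chi\,\epsilon)$. If $c>1$, then $R>1$ and $1+c\le2H\chi$, so it is $O(H^{2-1/(1+c)}\chi\,\epsilon)$. ∎

### B.2 Proof of Theorem 5.2

Let $m$ be the smallest integer with $\gamma^{(1+c)m}<1/H$. Then $\gamma^m\ge\gamma H^{-1/(1+c)}$. For a small $\eta>0$, put $g=\gamma^2H\tau\eta/2$ and $V=g(3+\tau)/2$.

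*Construction.* The MDP has three blocks, together with $\bot$.

- **Block $Y$.** States $y_0,y_1,y_{-1}$ share an observation, and $b$ is uniform. In $y_j$, action $a$ pays $\eta j$ and leads to $y_a$.
- **Block $X$.** States $s_{\rm once}$ and $s_{\rm loop}$ share an observation, and $b$ is uniform. At $s_{\rm once}$, action $+1$ pays zero and leads to $y_0$, while action $-1$ pays $g$ and leads to $\bot$. The state $s_{\rm loop}$ is absorbing. There, action $+1$ pays $2g-\gamma V$ and action $-1$ pays $g-\gamma V$.
- **A path.** At states $\ell_0,\dots,\ell_{m-1}$, set $b(+1)=1/(1+\chi)$. Action $+1$ pays zero and advances, with $s_{\rm loop}$ following $\ell_{m-1}$. Action $-1$ pays $-1$ and leads to $\bot$.

The initial state is $s_{\rm once}$ or $\ell_0$, with equal probability.

*Misspecification.* The optimal value at $y_j$ is $\eta j+\gamma H\tau\eta$. Hence $Q^\star(s_{\rm once},+1)=2g$ and $Q^\star(s_{\rm once},-1)=g$. The maximum of this pair over $\mathcal B_\chi$ is $V$, so the same pair solves the Bellman equation at $s_{\rm loop}$. Thus $Q^\star$ depends on the hidden state only through the term $\eta j$ in block $Y$. The misspecification is at most $\eta$ for every $p$.

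*The forced policy.* Since $\mu(y_1)=\mu(y_{-1})$, block $Y$ has value zero in the Bayes model. Moreover,
$$\mu(s_{\rm loop})=\tfrac12\gamma^{(1+c)m}<\tfrac1{2H}=\mu(s_{\rm once}).$$
So $s_{\rm loop}$ holds a share $\theta<1/2$ of the mass of $X$, and
$$\bar Q(X,+1)-\bar Q(X,-1)=\theta g-(1-\theta)g<0 .$$
Advancing along the path with probability one is allowed in $\mathcal B_\chi$. For small $\eta$ it is strictly optimal in the Bayes model. By Lemma 3.1, the learner must do so, and must play mean action $-\tau$ in $X$.

*Loss.* In the true MDP, this policy has $d^{\hat\pi}(s_{\rm loop})=\gamma^m/2$. The integrand of (6) at that state is $g\tau$. Therefore
$$J(\pi^\star)-J(\hat\pi)\ge\frac{H\gamma^mg\tau}2=\frac{\gamma^{m+2}}4H^2\chi\,\eta\ge\frac1{32}H^{2-\frac1{1+c}}\chi\,\eta .\qquad∎$$
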